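# For Which Numbers of Clusters Can Clustering Be Perturbation Robust?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clustering algorithm should find well-separated clusters when they exist, even if a few stray points belong to none of them. Its output should also change little when the dissimilarities change little. We ask whether one deterministic function can do both.

When a constant number of strays (at least $2k-2$) must be tolerated, such a function exists for $k$ clusters **if and only if $k$ is not a prime power**. For prime powers, arbitrarily small perturbations must sometimes alter a fraction $(4-o(1))/k^2$ of all pairs, and this is asymptotically tight. For $k=2$ the exact fraction is $4/9$.

With order $\sqrt n$ strays among $n$ points, the impossibility extends to every $k$. In both regimes, one spare cluster removes it.

## 1 Introduction

Dissimilarities are rarely known exactly, so a small error in them should affect only a small part of a clustering. Ackerman and Moore [1] showed that this requirement conflicts with two axioms, the three-body rule and replication invariance. The conflict arises because all copies of a point must change cluster together. An algorithm that transfers points a few at a time escapes their argument.

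This raises a more basic question. Suppose we ask only that an algorithm be *faithful*: when all but a few stray points form $k$ well-separated clusters, it returns those clusters. On all other data it may do whatever robustness requires. Can it then be robust on every data set?

The answer depends on the arithmetic of $k$. With a bounded number of strays, it is no for $k=2,3,4,5$, yes for $k=6$, no for $k=7,8,9$, and yes for $k=10$. The table gives the fraction of pairs that the best faithful function must sometimes change, on large data, under arbitrarily small perturbations.

| Number $s$ of strays | $k$ a prime power | $k$ not a prime power | One spare cluster allowed |
|---|---|---|---|
| constant, $s\ge 2k-2$ | $(4-o(1))/k^2$ | $0$ | $0$ |
| $\sqrt n\ll s\ll n$ | $(4-o(1))/k^2$ | $(4-o(1))/k^2$ | $0$ |

Each nonzero entry lies between $4/(\sqrt k+4)^4$ and $4/(k+1)^2$, and equals $4/9$ when $k=2$.

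The obstacle is that clusters have no names. They can trade places by exchanging points one at a time, while the data stays clusterable throughout. A faithful algorithm must follow every such exchange, and a robust one must undo all of them coherently as the separation fades. Whether this can be done is a topological question about permutations of $k$ objects.

### 1.1 Previous work

Impossibility theorems for clustering were popularized by Kleinberg [2], and the closest to ours is that of Ackerman and Moore [1]. Their example, with $r$ copies of each of three points, changes a fraction $2r^2/\binom{3r}{2}$ of the pairs. This is $2/3$ for $r=1$ and tends to $4/9$. Their positive results concern clusterable inputs only, as does the algorithmic work on perturbation resilience [3, 4]. We assume neither of their axioms and require robustness on all inputs.

Separation up to a few bad points was studied by Balcan, Blum and Vempala [5]. Ackerman and Dasgupta [6] showed that extra clusters help incremental algorithms. Stability on all inputs is known for other kinds of output, including dendrograms [7], sets of centers [8], and randomized solutions to graph problems [9].

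Ellis [10] developed the principle that correct behavior on ideal data can force instability elsewhere, with applications to plane fitting, directional data and linear classification. Prime-power dichotomies are familiar from the topological Tverberg problem [11] and envy-free division [12]. Our two topological lemmas adapt tools from that literature. Lemma 2 is the standard Euler class argument, and Lemma 4 uses the degree-zero method of [12, 13, 14]. The use of a large auxiliary prime in Theorem 3 has a precedent in Sabok [15]. To our knowledge, neither the dichotomy nor the thresholds were previously known for clustering.

## 2 Definitions and notation

Fix $k\ge2$ and let $X=\{1,\dots,n\}$. A *dissimilarity* $d$ is a symmetric nonnegative function on $X\times X$ that vanishes on the diagonal. A *$k$-clustering function* $F$ maps each $d$ to a partition of $X$ into $k$ nonempty clusters. As in [1], it may use the names of the points.

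The *Hamming distance* $\Delta(C,C')$ is the fraction of the $\binom n2$ pairs that share a cluster in exactly one of $C$ and $C'$. Reassigning $r$ points moves a clustering by at most $2r/n$.

**Definition 1 (Robustness [1]).** For $\alpha>1$, $d'$ is an *$\alpha$-perturbation* of $d$ if $d/\alpha\le d'\le\alpha d$. A function $F$ is *$(\alpha,\delta)$-robust on $n$ points* if $\Delta(F(d),F(d'))<\delta$ for all such $d,d'$ on $X$.

The number $s$ of strays may depend on $n$, and we always assume $s\le n/(3k)$. A *partial clustering* $P$ consists of $k$ disjoint clusters, each with more than $2s$ points, that cover all but at most $s$ points. Let $\mathrm{in}_d(P)$ be its largest in-cluster dissimilarity and $\mathrm{out}_d(P)$ its smallest between-cluster dissimilarity.

**Definition 2 (Faithfulness).** For $\gamma>1$, a function $F$ is *$(\gamma,s)$-faithful* if $F(d)$ agrees with $P$ on the covered points whenever $P$ is a partial clustering with $\mathrm{out}_d(P)>\gamma\cdot\mathrm{in}_d(P)$.

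## 3 Impossibility theorems for faithful functions

In this section $\alpha,\gamma>1$ are arbitrary constants and $n$ is sufficiently large. Put $\epsilon=1/(\alpha\gamma)$. Given vectors $z=(z_x)_{x\in X}$, let
$$d_z(x,y)=\sqrt{\|z_x-z_y\|^2+\epsilon^2}\qquad(x\ne y).$$
These are the distances between affinely independent points of a Euclidean space. We use only such data and arbitrarily small changes of it, so the results hold even for Euclidean inputs. They also hold if $F$ may misplace $o(n)$ covered points (Appendix C).

### 3.1 Two clusters

For two clusters the obstruction is elementary.

**Theorem 1.** *If $s\ge1$, no $(\gamma,s)$-faithful $2$-clustering function is $(\alpha,4/9)$-robust on $n$ points.*

*Proof.* Suppose $F$ is such a function. Encode a $2$-clustering by a pair $\pm u$ of sign vectors. If $u$ and $u'$ differ in $r$ coordinates, their clusterings are at distance $r(n-r)/\binom n2$. When this is below $4/9$, either $r<n/3$ or $r>2n/3$. So exactly one of $\pm u'$ differs from $u$ in fewer than $n/3$ coordinates. Call it the *continuation* of $u$.

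Among three clusterings at pairwise distance below $4/9$, continuation is transitive. Indeed, two steps change fewer than $2n/3$ coordinates, and hence fewer than $n/3$.

Let $u_x=(-1)^x$. Move $z$ from $u$ to $-u$ by sliding the coordinates to their negatives, one at a time and in order. Since $d_{tu}=d_{-tu}$, the dissimilarities $d_{tz}$ for $0\le t\le1$ form a continuous family over a disk with radial coordinate $t$. Triangulate the disk so finely that adjacent vertices carry $\alpha$-perturbations of each other. Continuing the output of $F$ around any triangle returns the initial vector. The same therefore holds around the boundary.

On the boundary, each of the positions $\pm1$ holds $n/2+O(1)$ points, and at most one point is elsewhere. By faithfulness, the continued vector agrees with $z$ outside the moving coordinate. It starts at $u$ and ends at $-u$, a contradiction. ∎

### 3.2 A prime power number of clusters

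For larger $k$, the clusters of nearby outputs need not match one to one. Instead we follow the clusters on which most nearby outputs agree. Set
$$L=\sqrt k+4,\qquad \delta_k=\frac4{L^4},\qquad \theta=\frac1{3L},\qquad \tau=\frac{1+2/L}{L^2},\qquad \tau_1=\frac1k-\frac{\delta_k}{2\theta}.$$
Since $1/k>(1+8/L)/L^2$ and $(1-2/L)(1+2/L)^2\ge1$, we have
$$\theta<\tfrac1{16},\qquad \tau<\tau_1<\tfrac1k,\qquad 2(1-6\theta)\tau^2\ge\delta_k/2.\tag{1}$$

Call a random $k$-clustering $C$ *tight* if any two of its possible values are at distance below $\delta_k$. Let $M(x,y)$ be the probability that $x$ and $y$ share a cluster, and note that $1-M$ satisfies the triangle inequality. Define
$$m_x=\frac1n\sum_yM(x,y),\qquad v_x=\frac1n\sum_yM(x,y)(1-M(x,y)),\qquad w_x=m_x-\frac{v_x}{\theta}.$$
A point $x$ is an *anchor* if $w_x>\tau$. Informally, its cluster is large and varies little.

**Lemma 1.** *For a tight random $k$-clustering:*

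1. *Some point has $w_x>\tau_1$.*
2. *Any two anchors satisfy $M(x,y)>1-4\theta$ or $M(x,y)<4\theta$, and the first alternative is an equivalence relation on anchors.*
3. *This relation has at most $k$ classes.*

*Proof.* Let $C'$ be an independent copy of $C$, and write $C(x)$ for the cluster of $x$. The average of $m_x$ is at least $1/k$ by Cauchy–Schwarz. Also,
$$\frac1n\sum_xv_x=\frac{n-1}{2n}\,\mathbb E\,\Delta(C,C')<\delta_k/2.\tag{2}$$
This proves the first claim.

For anchors $x,y$, put $q=M(x,y)$, $m=m_x+m_y$ and $v=v_x+v_y$, so that $v<\theta m$. Let
$$J=\tfrac1n\,\mathbb E\big[\,|C(x)|\cdot\mathbf 1_{C(x)=C(y)}\big].$$
Observe that $nv_x=\mathbb E|C(x)\setminus C'(x)|$. If $C$ joins $x,y$ and $C'$ separates them, every point of $C(x)$ lies outside $C'(x)$ or outside $C'(y)$. Hence $v\ge(1-q)J$. The inequality $|C(x)|\ge|C'(x)|-|C'(x)\setminus C(x)|$ gives $J\ge qm_x-v_x$, and likewise for $y$. Thus
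$$2v\ge(1-q)(qm-v),$$
and so $q(1-q)<3\theta<3/16$. It follows that $\min(q,1-q)<1/4$, and then that $\min(q,1-q)<4\theta$. Transitivity follows from the triangle inequality, since $1-8\theta>4\theta$.

Finally, suppose $x_0,\dots,x_k$ are inequivalent anchors, and let $B_i=\{y:M(x_i,y)>1-\theta\}$. The function $t-t(1-t)/\theta$ is at most $1$ on $[0,1]$ and at most $0$ on $[0,1-\theta]$. Therefore $|B_i|\ge nw_{x_i}>\tau n$. By the triangle inequality, $M<6\theta$ on $B_i\times B_j$ for $i\ne j$. In particular, the sets $B_i$ are disjoint.

Among any $k+1$ points, two share a cluster. So $\sum_{i\ne j}M(y_i,y_j)\ge2$ for every choice of $y_i\in B_i$. Averaging over these choices gives
$$\frac1n\sum_xv_x\ \ge\ \frac{1-6\theta}{n^2}\sum_{i\ne j}\ \sum_{B_i\times B_j}M\ \ge\ 2(1-6\theta)\tau^2,$$
contradicting (1) and (2). ∎

Call the classes *consensus clusters*. The *weight* $w(B)$ of a class is the largest $w_x$ in it.

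Suppose $M$ depends continuously on a parameter. Under a small change, anchors remain anchors and keep their equivalences, while any new anchor has $w_x$ close to $\tau$. So the parameters with exactly $k$ consensus clusters form an open set. Over that set, the consensus clusters form a $k$-sheeted covering space on which the weight is continuous.

**Smoothing the function.** Let $\rho=\epsilon(1-\alpha^{-1/2})$. Any dissimilarity $d'$ with $\|d'-d_z\|_\infty\le\rho$ is a $\sqrt\alpha$-perturbation of $d_z$. If $F$ is $(\alpha,\delta_k)$-robust, every mixture of the corresponding outputs $F(d')$ is therefore tight.

To obtain such a mixture, fix a grid of mesh at most $\rho/2$. Round the dissimilarity of each pair independently to an adjacent grid value, preserving its mean, and apply $F$. The distribution of the result $C[d_z]$ is continuous in $d_z$.

Now let the $z_x$ lie in $\mathbb R^k$, and call the standard basis vectors *sites*. Call $z$ *clean* if each site holds $n/k+o(n)$ points and at most $s$ points lie elsewhere. For clean $z$, the sites define a partial clustering that remains separated by a factor greater than $\gamma$ under each $d'$ above. If $F$ is faithful, then $M=1$ within a site and $M=0$ between sites. This gives the following fact about every such mixture.

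> $(*)$ For clean $z$, all points at sites have $w_x\ge 1/k-o(1)>\tau_1$. There are exactly $k$ consensus clusters, one for each site.

**Exchanging the clusters.** Let $G=\mathbb F_p^a$ with $p$ prime, let $\ell\ge1$, and put $N=2\ell(|G|-1)$. Let $E$ be the join of $N+1$ copies of $G$. Its points are the formal sums
$$e=\sum_{j=0}^Nt_j[j,g_j],\qquad t_j\ge0,\quad \sum_jt_j=1,\quad g_j\in G.$$
The group acts freely on $E$ by translating all the $g_j$.

Fix vectors $\mathbf y_g\in\mathbb R^k$ for $g\in G$, and a map $\iota:X\to G$ that runs through $G$ periodically. Given $e$, cut $[0,n]$ into consecutive intervals $I_j$ of lengths $nt_j$, and set
$$z_x(e)=\sum_j\big|I_j\cap[x-1,x]\big|\ \mathbf y_{\iota(x)+g_j}.\tag{3}$$
This is continuous in $e$, and at most $N$ of the unit intervals are cut.

Let $\hat E$ be the cone over $E$, with apex $t=0$ and base $t=1$. To $\zeta=(e,t)\in\hat E$ assign the dissimilarity $d_\zeta=d_{tz(e)}$. Put $K=\hat E/G$. Let $\omega$ be the complex vector bundle over the base $E/G$ whose fiber over an orbit consists of the functions on that orbit with sum zero.

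**Lemma 2.** *Let $U\subseteq K$ be an open set containing the base. Let $\xi$ be a complex vector bundle over $U$ that restricts to $\omega^{\oplus\ell}$ on the base. Then no continuous section of $\xi$ has a zero set that is closed in $K$.*

The proof is in Appendix A.

**Theorem 2.** *If $k$ is a prime power and $s\ge2k-2$, no $(\gamma,s)$-faithful $k$-clustering function is $(\alpha,\delta_k)$-robust on $n$ points.*

*Proof.* Suppose $F$ is such a function. Take $|G|=k$ and $\ell=1$, and let the $\mathbf y_g$ be the $k$ sites. Each $z(e)$ is clean, because at most $N=2k-2$ points are cut and the uncut points of each $I_j$ cycle through the sites.

Translating $e$ permutes the coordinates of $\mathbb R^k$ and leaves $d_\zeta$ unchanged. So $C[d_\zeta]$ is a continuous family of tight random clusterings over $K$. Let $U$ be the open set where there are $k$ consensus clusters. Let $\xi$ be the bundle over $U$ of complex functions on these clusters with sum zero.

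By $(*)$, $U$ contains the base, and the covering there is $(E\times G)/G\cong E$. Hence $\xi$ restricts to $\omega$. The weight minus its mean is a continuous section of $\xi$.

At a zero of this section all $k$ weights are equal, so by Lemma 1 they all exceed $\tau_1$. Given a convergent sequence of zeros, pass to a subsequence along which the same $k$ anchors attain these weights. In the limit, these points have $w_x\ge\tau_1>\tau$ and remain inequivalent. The limit thus lies in $U$, and it is a zero by continuity. So the zero set is closed in $K$, contradicting Lemma 2. ∎

### 3.3 Many strays and any number of clusters

With more strays, a cyclic group of large prime order can imitate a cyclic shift of the $k$ sites. The arithmetic of $k$ then ceases to matter.

**Theorem 3.** *For every $k\ge2$ there is a constant $A=A(k,\alpha,\gamma)$ such that, if $s\ge A\sqrt n$, no $(\gamma,s)$-faithful $k$-clustering function is $(\alpha,\delta_k)$-robust on $n$ points.*

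*Proof.* Suppose $F$ is such a function. Choose an integer $R\ge4$ so that $\kappa=(1+1/\theta)/R$ satisfies $k\kappa<\tau_1-\tau$. Choose an integer $T\ge4R/\rho$. By the prime number theorem for arithmetic progressions, there is a prime $p\equiv1\pmod k$ between $\sqrt n$ and $2\sqrt n$.

Take $G=\mathbb F_p$ and $\ell=k$. Denote the sites by $\mathbf b_i$, with indices modulo $k$, and in (3) use
$$\mathbf y_i=\min\{1,\ i/T,\ (p-i)/T\}\,\mathbf b_i\qquad(0\le i<p).$$
At most $N+2T(n/p+N+1)=O(\sqrt n)$ points lie off the sites. The others form $O(\sqrt n)$ runs, each cycling through the sites. So every $z(e)$ is clean if $A$ is large enough.

Let $\sigma$ denote translation by $1\in G$, and let $S$ be the linear isometry $\mathbf b_i\mapsto\mathbf b_{i+1}$. We have $\|\mathbf y_{i+1}-S\mathbf y_i\|\le1/T$ for all $i\in\mathbb F_p$. Hence $\|d_{\sigma\zeta}-d_\zeta\|_\infty\le2/T$.

Assign to $\zeta\in\hat E$ the uniform mixture of $C[d_{\sigma^j\zeta}]$ over $0\le j<R$. It uses only inputs within $\rho$ of $d_\zeta$, so it is tight and satisfies $(*)$ on the base. Passing from $\zeta$ to $\sigma\zeta$ changes each $M(x,y)$ by at most $1/R\le1/4$, and each $w_x$ by at most $\kappa$.

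Let $V\subseteq\hat E$ be the open set of those $\zeta$ for which every point of the orbit has $k$ consensus clusters of weight above $\tau+\kappa$. Consider a consensus cluster $B$ at $\zeta\in V$. By Lemma 1, its points with $w_x>\tau+\kappa$ lie in a single consensus cluster $\Phi B$ at $\sigma\zeta$, and distinct clusters have distinct images. Thus $\Phi$ is a continuous lift of $\sigma$, bijective on fibers, with
$$w(\Phi B)\ge w(B)-\kappa.$$

The map $H=\Phi^p$ permutes each fiber, with locally constant cycle type. Let $V'$ be the subset of $V$ where $H$ is a $k$-cycle. It is $G$-invariant, and both open and closed in $V$. It excludes the apex, where $\Phi$ can only be the identity, so $G$ acts freely on it. It contains the base, where $(*)$ gives $\Phi(e,\mathbf b_i)=(\sigma e,\mathbf b_{i+1})$, and so $H$ shifts the sites by $p\equiv1$.

Over $V'$, put $\Psi=H^{-1}\Phi$. Then $\Psi^p=H^{1-p}$ is the identity. Each point of $U=V'/G$ has $kp$ consensus clusters above it. Let $\xi$ be the bundle of complex functions on them with sum zero on every $\Psi$-orbit. On the base, $\Psi(e,\mathbf b_i)=(\sigma e,\mathbf b_i)$, so $\xi$ restricts to $\omega^{\oplus k}$.

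The weight minus its $\Psi$-orbit mean is a continuous section of $\xi$. At a zero,
$$w(H\Psi B)=w(\Phi B)\ge w(B)-\kappa=w(\Psi B)-\kappa.$$
So each step of the $k$-cycle $H$ lowers the weight by at most $\kappa$. By Lemma 1, every weight is then at least $\tau_1-(k-1)\kappa>\tau+\kappa$.

The subsequence argument of Theorem 2 now shows that a limit of zeros lies in $V$. It therefore lies in $V'$ and is itself a zero. This contradicts Lemma 2. ∎

## 4 Functions that are faithful and robust

We now construct functions that dissolve clusters gradually as their separation weakens. The *margin* of a partial clustering $P$ is
$$\sup\{t\in[0,1]:\mathrm{out}_d(P)>\gamma^t\,\mathrm{in}_d(P)\},$$
taken to be $0$ if the set is empty. The *confidence* $c_x(d)$ of a point is the largest margin of a partial clustering that covers it. Put $c(d)=\max_xc_x(d)$. At least $n-s$ points attain this maximum, and $c(d)=1$ whenever faithfulness constrains the output.

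An $\alpha$-perturbation changes every margin, and hence every confidence, by at most
$$\lambda=2\log\alpha/\log\gamma .$$

**Lemma 3.** *If $c(d)>0$, the points of positive confidence split into $k$ groups, such that every partial clustering of positive margin is the restriction of this grouping to its covered points.*

*If $c(d)>\lambda$ and $d'$ is an $\alpha$-perturbation of $d$, the groups of $d$ and $d'$ can be numbered so that every point with $c_x(d)>\lambda$ keeps its number.*

*Proof.* Let $P$ and $P'$ have positive margin. Each is obtained by thresholding $d$ on its covered points, so on their common points one refines the other. Both restrictions have $k$ nonempty clusters, so they coincide. Thus every cluster of $P$ meets exactly one cluster of $P'$ and has at most $s$ points outside it.

Since clusters have more than $2s$ points, intersection is an equivalence relation on all clusters of partial clusterings of positive margin. The unions of its $k$ classes are the groups.

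For the second claim, number both sets of groups by a fixed partial clustering $P^*$ whose margin under $d$ exceeds $\lambda$. If $c_x(d)>\lambda$, then $x$ is covered by some $P$ of positive margin under both $d$ and $d'$. In both cases, the number of $x$ is that of the cluster of $P^*$ which meets its cluster in $P$. ∎

### 4.1 Robustness with a spare cluster

A spare cluster gives the points somewhere to go that does not depend on the numbering of the groups. Merging it away afterwards gives the upper bounds that match Section 3.

**Theorem 4.** *For all $k$, $s$ and $\gamma$ there are $(\gamma,s)$-faithful functions $F_+$, with at most $k+1$ clusters, and $F$, with exactly $k$ clusters, such that for every $\alpha$-perturbation $d'$ of any $d$,*
$$\Delta(F_+(d),F_+(d'))\le2\lambda+\frac{2(s+1)}n,$$
$$\Delta(F(d),F(d'))\le\frac4{(k+1)^2}+2\lambda+O\Big(\frac{s+k}n\Big).$$

*Proof.* To define $F_+$, give label $0$ to the points $x\le(1-c(d))n$. Give every other point the number of its group, or label $1$ if it has no group. When $c(d)=1$, label $0$ is unused, so $F_+$ is faithful.

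If $c(d)$ or $c(d')$ exceeds $\lambda$, Lemma 3 shows that after renumbering, at most $\lambda n+1+s$ labels differ. Otherwise, all points $x\le(1-\lambda)n$ have label $0$ in both outputs. This proves the first bound.

To define $F$, merge the two smallest of the $k+1$ label classes, counting empty ones. If fewer than $k$ nonempty clusters remain, split off singletons until there are $k$. Neither step has any effect when $c(d)=1$.

If the merged classes have sizes $an\le bn$, then $a+kb\le1$ and $a\le1/(k+1)$. Hence $ab\le a(1-a)/k\le1/(k+1)^2$. It follows that
$$\Delta(F(d),F_+(d))\le\frac2{(k+1)^2}+O(k/n),$$
and the triangle inequality completes the proof. ∎

### 4.2 Robustness when $k$ is not a prime power

Without a spare cluster, an algorithm must first empty one of its own, and the choice must not depend on the numbering. We encode this choice by a vector in
$$W=\Big\{v\in\mathbb R^k:\sum_iv_i=0\Big\}.$$
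Points will move to the clusters with $v_i>0$, which never include all $k$.

Let $D$ be the compact space of formal sums $e=\sum_{j=0}^st_j[j,\pi_j]$, where $t_j\ge0$, $|e|=\sum_jt_j\le1$, and each $\pi_j$ lies in the symmetric group $S_k$. We give $D$ the $\ell_1$ metric on coefficients. A permutation $g$ acts on $D$ by $\pi_j\mapsto g\pi_j$, and on the sphere $W\cup\{\infty\}$ by $(gv)_{g(i)}=v_i$.

**Lemma 4.** *If $k$ is not a prime power, there is a continuous $S_k$-equivariant map $h:D\to W\cup\{\infty\}$ with $h(e)=0$ for $|e|=1$ and $h(e)=\infty$ for $|e|\le1/2$.*

The proof is in Appendix B.

**Theorem 5.** *Suppose $k$ is not a prime power, and fix $s$ and $\gamma$. There is a $(\gamma,s)$-faithful $k$-clustering function with the following property. For every $\delta>0$ there is an $\alpha>1$ such that the function is $(\alpha,\delta)$-robust on $n$ points for all sufficiently large $n$.*

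*Proof.* We first summarize the data by a point of $D$, a space that does not depend on $n$. If $c(d)=0$, put $e(d)=0$. Otherwise, number the groups arbitrarily and sort the confidences as $c_{(1)}\le\dots\le c_{(n)}$, with $c_{(0)}=0$. Put $t_j=c_{(j+1)}-c_{(j)}$ for $0\le j\le s$.

When $t_j>0$, the set $Y_j$ of the $n-j$ most confident points is well defined. It consists of points that have groups, and it meets every group. Let $\pi_j$ list the group numbers in order of first appearance in $Y_j\subseteq\{1,\dots,n\}$. Set $e(d)=\sum_jt_j[j,\pi_j]$, so that $|e(d)|=c_{(s+1)}=c(d)$.

Suppose $c(d)>\lambda$, let $d'$ be an $\alpha$-perturbation, and number the groups as in Lemma 3. Each $t_j$ changes by at most $2\lambda$. If $t_j>2\lambda$, then $Y_j$ and the numbers of its points are unchanged, and so is $\pi_j$. Otherwise, the old and new values of $t_j$ sum to at most $6\lambda$. Therefore
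$$\|e(d)-e(d')\|_1\le6(s+1)\lambda.\tag{4}$$

Next we turn each $e\in D$ into a rule for relabeling points. With $v=h(e)$ and $t^+=\max(t,0)$, put
$$a=(1-\|v\|)^+,\qquad b=\min\{1,(\|v\|-1)^+\},\qquad q_i=(1-a-b)\frac{v_i^+}{\sum_lv_l^+},$$
where $q_i=0$ if $v\in\{0,\infty\}$. These quantities are continuous in $e$ and sum to $1$. Cut $(0,1]$ into consecutive half-open intervals:

- first, one of length $b$, marked $0$;
- then, for $j=0,\dots,s$ and $i=\pi_j(1),\dots,\pi_j(k)$ in turn, one of length $q_it_j/|e|$, marked $i$;
- last, one of length $a$, marked "keep".

When $|e|\le1/2$, only the first interval is present.

If we insert intervals of length zero for the unused pairs $[j,\pi]$, in a fixed order, then all marks are fixed and all endpoints are continuous on $D$. By compactness, the markings for $e$ and $e'$ differ on a set of measure at most $\Omega(\|e-e'\|_1)$. Here $\Omega$ is nondecreasing, independent of $n$, and tends to $0$ at $0$.

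To define $F(d)$, label each point $x$ by the mark at $x/n$ for $e(d)$. A point marked "keep" receives its group number. If it has no group, it receives the number of the first point that has one. Renumbering the groups by $g$ replaces $e(d)$ by $ge(d)$ and each nonzero label $i$ by $g(i)$. So the partition does not depend on the numbering.

At most $k$ labels occur. If $b=0$, label $0$ is unused. If $b>0$, then $a=0$ and some $q_i$ vanishes, so label $i$ is unused. Split off singletons, by a fixed rule, to obtain exactly $k$ clusters. If $c(d)=1$, then $v=0$ and every point is marked "keep", so $F$ is faithful.

Finally, take $\alpha$ close enough to $1$ that $\lambda<1/2$. If $c(d),c(d')\le1/2$, the two outputs coincide. Otherwise (4) applies, after exchanging $d$ and $d'$ if necessary. Each marking has $O(k(s+1))$ nonempty intervals, and all but $s$ points keep their group numbers. Hence
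$$\Delta(F(d),F(d'))\le2\,\Omega\big(6(s+1)\lambda\big)+O\big(k(s+1)/n\big).$$
Choose $\alpha$ so that the first term is below $\delta/2$. The second is below $\delta/2$ for all large $n$. ∎

## 5 Conclusions

Recovering obvious clusters in the presence of a few stray points can by itself force a clustering function to be unstable. With boundedly many strays, this happens exactly when $k$ is a prime power. With order $\sqrt n$ strays it happens for every $k$. The cause is the strict limit on the number of clusters, since one spare cluster gives robustness with an explicit bound.

Two quantitative questions remain. For $k\ge3$ our bounds on the threshold match only asymptotically, and we conjecture that the upper bound $4/(k+1)^2$ is exact. For $k$ not a prime power, we do not know where between a constant and $\sqrt n$ strays robustness is lost.

# Appendix

## A Proof of Lemma 2

We use cohomology with coefficients in $\mathbb F_p$. The bundle $\omega^{\oplus\ell}$ has real rank $N$. Discarding components of $U$ that miss the connected base, we may assume that $\xi$ does too.

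Suppose a section has zero set $Z$ closed in $K$. It pulls the Thom class back to a class in $H^N(U,U\setminus Z)$ whose image in $H^N(U)$ is the Euler class of $\xi$. By excision, $H^N(U,U\setminus Z)\cong H^N(K,K\setminus Z)$. The Euler class is therefore restricted from $H^N(K)$, which is zero because $K$ is a cone. So the Euler class of $\omega^{\oplus\ell}$ vanishes.

On the other hand, $\omega$ is the sum of the line bundles of the nontrivial characters $\chi$ of $G$. The Euler class of $\omega^{\oplus\ell}$ is thus the pullback of
$$\prod_{\chi\ne1}c_1(\chi)^\ell\in H^N(BG).$$
Each $c_1(\chi)$ is a nonzero linear form in the polynomial subring of $H^*(BG)$ generated by the Bocksteins of degree-one classes. So the product is nonzero. Since $E$ is $(N-1)$-connected and the action is free, $H^N(BG)\to H^N(E/G)$ is injective. This is a contradiction. ∎

## B Proof of Lemma 4

We apply the method of [12, 13, 14] to $W\cup\{\infty\}$. Using this sphere, rather than the unit sphere of $W$, also covers the case where $k$ is twice an odd prime power.

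We first build an equivariant self-map $f$ of degree zero that fixes $0$ and $\infty$. For any prime $p$, let $p^a$ be the largest power of $p$ dividing $k$. Then $p^a<k$, and $p\nmid\binom k{p^a}$ by Lucas's theorem. Hence there are integers $n_j$ with
$$1+\sum_{j=1}^{k-1}n_j\binom kj=0.$$

The vector with $j$ entries equal to $k-j$ and $k-j$ entries equal to $-j$ lies in $W$, and its orbit has size $\binom kj$. For each $j$, take the orbits of $|n_j|$ positive multiples of this vector. Choose the multiples so that the closed unit balls about $0$ and about all the orbit points are disjoint.

For each center $u$, let $R_u$ be the reflection in $u^\perp$ if $u$ comes from a negative $n_j$, and the identity otherwise. Define
$$f(u+y)=\frac{R_uy}{1-\|y\|}\qquad(\|y\|<1),$$
and let $f=\infty$ outside these balls. This map is continuous, and it is equivariant because $gR_u=R_{gu}g$. Counting the preimages of $0$ with signs gives degree $1+\sum_jn_j\binom kj=0$. By Hopf's theorem, $f$ is null-homotopic.

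Now identify $\{e\in D:|e|\ge1/2\}$ with $D_1\times[1/2,1]$, where $D_1=\{e:|e|=1\}$. The set $D_1$ is a finite simplicial complex whose simplices $S_k$ permutes freely. The map $h$ is prescribed on the two ends. We extend it over the cells $Q\times[1/2,1]$ by induction on the dimension of the simplex $Q$.

At each stage, replace the map built so far by its composition with $f$. This preserves equivariance and the values on the ends. It also makes the map null-homotopic on the boundary of every cell of the next dimension. Extend over one such cell in each orbit, and over the others by equivariance. After $s+1$ stages, $h$ is defined everywhere. ∎

## C Approximate recovery

Theorems 1–3 remain true if $F$ need only agree with $P$ after $\eta n$ further points are discarded, where $\eta=o(1)$.

In Theorem 1, the continued sign vector then agrees with $z$ outside $o(n)$ coordinates, so it still returns negated.

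For Theorems 2 and 3, Markov's inequality shows that all but $\sqrt\eta\,n$ points are discarded with probability at most $\sqrt\eta$ under the mixture. Among these points, $M\ge1-2\sqrt\eta$ within a site and $M\le2\sqrt\eta$ between sites. So $(*)$ holds for all but $o(n)$ points of each site. This still identifies the consensus clusters over the base with the sites, and the proofs proceed as before.

## D Additive perturbation

Replace $\alpha$-perturbations by changes of at most $\beta>0$ in each dissimilarity. Replace the condition in Definition 2 by $\mathrm{out}_d(P)>\mathrm{in}_d(P)+\Gamma$, where $\Gamma>0$. Exponentiating the off-diagonal dissimilarities turns these into the multiplicative notions with $\alpha=\exp\beta$ and $\gamma=\exp\Gamma$.

Theorems 4 and 5 therefore carry over, with $\lambda=2\beta/\Gamma$. Theorems 1–3 carry over for general dissimilarities: scale their test data so that all off-diagonal entries exceed $1$, and take logarithms.
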